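\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\X}{\mathsf X}
\newcommand{\risk}{\mathsf R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

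\begin{document}

\title{Dimension-Free Score Control and a Sharp Coercivity Threshold
for Generative Drifting in the Mat\'ern Kernel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drifting trains a one-step generator by matching the mean-shift vector of the
model to that of the data. With a Gaussian kernel this is score matching. With
the Laplace kernel used in practice it is not, and existing error bounds carry a
residual or require derivatives of the field. We prove that neither is needed.
For every Mat\'ern kernel and arbitrary Borel probability measures, the mean
squared relative error of the mean shift, evaluated at randomly perturbed model
samples, bounds the mean squared relative error of the smoothed score. The
constants depend on neither the dimension nor the measures. Global stability and
finite-sample certificates follow. For the absolute error a threshold appears.
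The squared field dominates the Fisher divergence under a condition on the
Jacobian of the mean-shift map at its fixed points, and this condition is sharp.
For the Laplace kernel with bandwidth $\tau$, the critical diameter of the data
is of order $d\tau$ in dimension $d$ and is exactly $10\tau$ on the line. Below
the threshold, Brown's characterization of admissibility by recurrence extends
from Gaussian to Mat\'ern noise. For Laplace noise on the line it holds for
estimators with Lipschitz constant less than $5$ and fails if $5$ is replaced by
any larger number.
\end{abstract}

\section{Introduction}

\subsection{Generative drifting}

The drifting method of Deng et al.~\cite{deng} fits a generator with output law
$q$ to a data law $p$ on $\R^d$. At each training step, a generated point $x$ is
regressed toward $x+V_{p,q}(x)$, where
\begin{equation}\label{eq:field}
V_{p,q}:=V_p-V_q,\qquad
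V_r(x):=\frac{\int (y-x)\,\kappa(x-y)\,r(dy)}{\int\kappa(x-y)\,r(dy)} .
\end{equation}
Thus $V_r$ is the mean-shift vector of $r$ for the kernel $\kappa$. We call
$a_r(x):=x+V_r(x)$ the mean-shift map.

For a standard Gaussian kernel, $V_r=\nabla\log(\kappa*r)$. The mean square of
$V_{p,q}$ under $\kappa*q$ is then a Fisher divergence, and the theory of score
matching says what a small field means. The default kernel of \cite{deng} is
instead the Laplace kernel $e^{-|z|/\tau}$. For this kernel, and for the
Mat\'ern family containing it, there is a companion kernel $\eta$
\cite{franz,lee} such that, at unit bandwidth,
\[
V_r=N\,\frac{g_r}{m_r},\qquad
\Psi_r:=\eta*r,\quad g_r:=\nabla\log\Psi_r,\quad m_r:=\frac{\kappa*r}{\Psi_r},
\]
with a constant $N$. The scalar $m_r$ depends on the unknown measure. At any
given point, a score error can therefore be hidden by an error in this scalar.
Lee and Chun \cite{lee} proved that it cannot be hidden exactly at all points at
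once: $V_{p,q}\equiv0$ forces $p=q$.

\subsection{Problem formulation and main results}

Exact identifiability does not say whether the Laplace field measures error as
reliably as the score does. Write
\[
\cI(p,q):=\int|g_p-g_q|^2\,\Psi_q\,dx,\qquad
\cL(p,q):=\int|V_{p,q}|^2\,(\kappa*q)\,dx
\]
for the smoothed Fisher divergence and the squared field. We consider three
questions.
\begin{enumerate}[label=(Q\arabic*)]
\item \emph{Score control.} Do the values of the field control the score error,
for arbitrary $p$ and $q$ and uniformly in the dimension?
\item \emph{Coercivity.} For which targets $p$ does $\cI(p,q)\le C\cL(p,q)$ hold
for every model $q$?
\item \emph{Admissibility.} The Gaussian identity between these two functionals
underlies Brown's theorem \cite{brown71} that admissibility of a Bayes estimator
corresponds to recurrence of a diffusion. Does that theorem hold for Laplace
noise?
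\end{enumerate}

The answer to (Q1) is positive when errors are measured in relative terms. Put
\[
\varrho(v,w):=\frac{|v-w|}{|v|+|w|}\in[0,1],\qquad \varrho(0,0):=0 .
\]
For the Laplace kernel, Theorem~\ref{thm:main} gives, for all $d$, $p$ and $q$,
\begin{equation}\label{eq:intro}
\tfrac14\,\cI(p,q)\le\int\varrho(g_p,g_q)^2\,\Psi_q
\le\int\varrho(V_p,V_q)^2\,(16+5m_p+5m_q)\,\Psi_q ,
\end{equation}
and the weight on the right has total mass less than $28$. This yields a global
stability bound without derivative or tail terms
(Corollary~\ref{cor:stability}) and a finite-sample certificate valid for all
generators simultaneously (Corollary~\ref{cor:sample}).

For (Q2), a compactly supported target is coercive for the Laplace kernel if
\[
2\lambda_{\max}(\nabla a_p)-\tr\nabla a_p<d+4
\quad\text{at every fixed point of }a_p
\]
(Theorem~\ref{thm:coercive} and Corollary~\ref{cor:classes}). For smooth targets
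that are radial or one-dimensional, a strict violation at one fixed point
produces models with error at least $c\eps$ and squared field
$O(\eps^{2+\theta})$, where $\theta>0$ (Theorem~\ref{thm:flat}). In units of the
bandwidth, the critical diameter of the data lies between $2(d+4)$ and
$24(d+2)$, and it equals $10$ when $d=1$ (Corollary~\ref{cor:diameter}). For
(Q3), Brown's criterion holds below the same threshold
(Theorem~\ref{thm:brown}) and can fail immediately above it
(Theorem~\ref{thm:five}).

\subsection{Related work}

The Gaussian score identity is discussed in \cite{cao,lai,weber}. For other
radial kernels, Lai et al.~\cite{lai} write the mean shift as a rescaled score
plus a covariance residual, and they give regimes in which the residual is
small. Franz et al.~\cite{franz} change the normalization so that the field
becomes $g_p-g_q$. Balasubramanian \cite{bala} keeps the original Laplace field
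and splits it into a multiple of $g_p-g_q$ and a scale mismatch. His particle
bounds assume that the mismatch is controlled. In Theorem~\ref{thm:main}, a bound
on $m_p-m_q$ is part of the conclusion.

The closest work is that of Lee and Chun \cite{lee}, whose companion identities
and Wronskian relation we use. Their stability inequality
\cite[Theorem~4.5]{lee} involves lower bounds for the smoothed model on a box,
the mass outside the box, and, for Mat\'ern kernels, the divergence of a weighted
field. They regard the extra derivative as the price of a Mat\'ern kernel, and
they ask for finite-sample guarantees. Certificates for finite-basis models
appear in \cite{andersson}, and rates for the training dynamics in
\cite{stephanovitch}. Our main tool is the classical identity of Rellich
\cite{rellich}. The new step is a weight, homogeneous in the two scores, for
which all Hessian terms cancel when the scores point in the same direction.

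In decision theory, Brown \cite{brown79} proposed a heuristic extension of
\cite{brown71} to general models with slowly varying priors. Sufficient
conditions for admissibility in non-Gaussian models are given in
\cite{eaton,maruyama}, and \cite{takanashi} treats predictive
Kullback--Leibler loss. We consider quadratic loss and allow the prior to be
irregular at the scale of the noise. The passage from regret to admissibility
follows Blyth \cite{blyth} and Stein \cite{stein}.

\section{Notation and preliminary facts}

Fix $d\ge1$ and $\nu>0$, and put $N:=d+2\nu$. The bandwidth is $1$; other
bandwidths follow by rescaling space. For a symmetric matrix $H$ we write
$H(v,w):=v^{\mathsf T}Hw$. The set of Borel probability measures on $\R^d$ is
$\cP$. The following facts are used without proof.

\begin{enumerate}[label=(F\arabic*)]
\item Let $\kappa$ and $\eta$ be the probability densities proportional to
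$|z|^\nu K_\nu(|z|)$ and $|z|^{\nu+1}K_{\nu+1}(|z|)$. Both are positive and
continuous, $\eta\in C^2$, and
\begin{equation}\label{eq:companion}
\nabla\eta(z)=-\frac zN\,\kappa(z),\qquad (I-\Delta)\eta=\kappa,\qquad
(I-\Delta)^{N/2}\kappa=\delta_0
\end{equation}
\cite[Lemma~3.6 and Proposition~3.9]{lee}. The Laplace kernel is the case
$\nu=\frac12$, where $N=d+1$ and $\eta=(1+|z|)\kappa/N$.

\item The Bessel function $K_\nu(s)=\frac12\int_\R e^{\nu v-s\cosh v}\,dv$
satisfies $(s^\nu K_\nu)'=-s^\nu K_{\nu-1}$,
$K_{\nu+1}=K_{\nu-1}+2\nu K_\nu/s$, and $K_\nu(s)\sim\sqrt{\pi/(2s)}\,e^{-s}$ as
$s\to\infty$ \cite[Chapter~10]{dlmf}. In particular,
$\kappa\asymp(1+|z|)^{\nu-1/2}e^{-|z|}$ and $\eta\asymp(1+|z|)\kappa$.

\item The derivative of a Lipschitz map vanishes almost everywhere on each of its
level sets. A vector field in $W^{1,1}(\R^d;\R^d)$ has divergence of integral
zero.

\item For a probability density $\psi$, let $C_P(\psi)\le\infty$ be the least
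constant such that $\Var_\psi f\le C_P(\psi)\int|\nabla f|^2\psi$ for all locally
Lipschitz $f\in L^2(\psi)$. If $\psi$ is radial and log-concave, then $C_P(\psi)$
is at most an absolute constant times the variance of one coordinate
\cite{bobkov}. Convolution preserves log-concavity \cite{prekopa}.
\end{enumerate}

Let $\cM\supset\cP$ be the set of nonzero positive Borel measures $r$ with
$\int\eta\,dr<\infty$. For $r\in\cM$ put $u_r:=\kappa*r$ and $H_r:=\nabla g_r$,
with $V_r,a_r,\Psi_r,g_r,m_r$ as in the introduction. The functionals $\cI(p,q)$
and $\cL(p,q)$ are defined for $p\in\cM$ and finite $q\in\cM$. We write $\E_x$
for expectation with $Y$ distributed as $\kappa(x-y)p(dy)/u_p(x)$.

\section{Score control}

\subsection{Companion scores and the Rellich identity}

The argument uses only a few properties of the smoothed measures. None of the
bounds on $g_r$ and $H_r$ involves the dimension.

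\begin{lemma}[Companion scores]\label{lem:scores}
The density $\eta$ is log-concave. For every $r\in\cM$ we have $\Psi_r\in C^2$
and
\begin{gather}
V_r=N g_r/m_r,\qquad \nabla\cdot g_r=1-m_r-|g_r|^2,\label{eq:riccati}\\
|g_r|\le1,\qquad 0<m_r\le\frac N{2\nu},\qquad
-\frac1{2\nu}I\le H_r\le I.\label{eq:bounds}
\end{gather}
\end{lemma}

\begin{proof}
Let $s=|z|$ and $Q(s):=K_\nu(s)/K_{\nu+1}(s)$. By (F1) and (F2),
\[
\nabla\log\eta=-Q\,\frac zs,\qquad \frac\kappa\eta=\frac{NQ}s,\qquad
Q'=Q^2+\frac{2\nu+1}sQ-1,\qquad \lim_{s\to\infty}Q=1 .
\]
Cauchy--Schwarz in the integral formula gives $K_\nu^2\le K_{\nu-1}K_{\nu+1}$,
that is, $Q^2\le1-2\nu Q/s$. Hence $Q<1$ and $Q'\le Q/s\le1/(2\nu)$. At a zero of
$Q'$ we have $Q''=-(2\nu+1)Q/s^2<0$. If $Q'\le0$ at some point, then $Q$ would
decrease from there on, which is incompatible with $Q<1$ and $Q\to1$. So $Q'>0$.

The radial and tangential eigenvalues of $\nabla^2\log\eta$ are $-Q'$ and $-Q/s$.
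Those of $\nabla^2\eta/\eta$ are $1-(2\nu+1)Q/s$ and $-Q/s$. Therefore
\[
|\nabla\eta|\le\eta,\qquad -\tfrac1{2\nu}I\le\nabla^2\log\eta\le0,\qquad
\nabla^2\eta\le\eta I .
\]
In particular, $\log\eta$ is Lipschitz and the first two derivatives of $\eta$
are $O(\eta)$, so we may differentiate $\eta*r$ twice under the integral.
Convolving \eqref{eq:companion} with $r$ gives \eqref{eq:riccati}. Taking
averages with respect to $\eta(x-y)r(dy)/\Psi_r(x)$, we have
$g_r=\E[\nabla\log\eta]$, $m_r=\E[\kappa/\eta]$, and
\[
H_r=\E[\nabla^2\eta/\eta]-g_rg_r^{\mathsf T}
=\E[\nabla^2\log\eta]+\Cov(\nabla\log\eta).
\]
These formulas give \eqref{eq:bounds}.
\end{proof}

Since $|\nabla\Psi_q|\le\Psi_q$, (F3) shows that
\begin{equation}\label{eq:ibp}
\int\nabla\cdot(\Psi_qZ)\,dx=0
\end{equation}
for every finite $q$ and every bounded Lipschitz field $Z$. We apply this to
fields built from
\[
\X(G,\xi):=2(G\cdot\xi)\,\xi-|\xi|^2G .
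\]

\begin{lemma}[Rellich identity]\label{lem:rellich}
If $G$ and $\xi$ are $C^1$ gradient fields, then
\[
\nabla\cdot\X(G,\xi)
=2(G\cdot\xi)\,\nabla\cdot\xi-|\xi|^2\,\nabla\cdot G+2\nabla G(\xi,\xi).
\]
\end{lemma}

\begin{proof}
By symmetry of the Jacobians,
$2\xi\cdot\nabla(G\cdot\xi)=2\nabla G(\xi,\xi)+2\nabla\xi(G,\xi)$ and
$G\cdot\nabla|\xi|^2=2\nabla\xi(G,\xi)$. Now apply the product rule.
\end{proof}

\subsection{The relative error inequality}

From now on, $\xi:=g_q-g_p$. Put $h:=\max\{1,1/(2\nu)\}$ and
$c_\nu:=4(1+h)^2$, so that $c_\nu=16$ for all $\nu\ge\frac12$. Define
\[
Z:=\frac{\X(g_p+g_q,\xi)}{(|g_p|+|g_q|)^2},
\]
with $Z=0$ where both scores vanish. The next proposition says that the score
error is bounded pointwise by the drift error, up to a divergence.

\begin{proposition}[Pointwise inequality]\label{prop:pointwise}
For $p,q\in\cM$, the field $Z$ is bounded and Lipschitz, and almost everywhere
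\begin{equation}\label{eq:pointwise}
\frac{\nabla\cdot(\Psi_qZ)}{\Psi_q}
+\varrho(g_p,g_q)^2+\frac{(m_p-m_q)^2}{m_p+m_q}
\le(c_\nu+5m_p+5m_q)\,\varrho(V_p,V_q)^2 .
\end{equation}
\end{proposition}

\begin{proof}
As a function of $(g_p,g_q)\in\R^{2d}$, the field $Z$ is positively homogeneous
of degree one and locally Lipschitz away from the origin, so it is globally
Lipschitz. By \eqref{eq:bounds}, it is bounded and Lipschitz in $x$.

Put $\alpha=|g_p|$, $\beta=|g_q|$ and $\Sigma=\alpha+\beta$. Almost everywhere on
$\{\Sigma=0\}$, (F3) gives $\nabla Z=H_p=H_q=0$. There $m_p=m_q=1$ by
\eqref{eq:riccati}, and every term of \eqref{eq:pointwise} vanishes.

On $\{\Sigma>0\}$ write $g_p=\alpha e_p$ and $g_q=\beta e_q$ with unit vectors
$e_p,e_q$, taking $e_p=e_q$ if one score vanishes. By the chain rule and (F3),
$\nabla\Sigma=H_pe_p+H_qe_q$ almost everywhere. Set
\begin{gather*}
G=g_p+g_q,\qquad n=\frac\xi\Sigma,\qquad k=\frac G\Sigma,\qquad
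t=k\cdot n=\frac{\beta-\alpha}\Sigma,\\
\phi=|e_q-e_p|,\qquad M=m_p+m_q,\qquad \mu=\frac{m_q-m_p}M .
\end{gather*}
Then $|k|\le1$, $|t|\le|n|=\varrho(g_p,g_q)\le1$, and
\begin{equation}\label{eq:split}
|n|^2-t^2=\frac{\alpha\beta}{\Sigma^2}\,\phi^2\le\frac{\phi^2}4 .
\end{equation}
Since $Z=\Sigma\,(2tn-|n|^2k)$, Lemma~\ref{lem:rellich} gives
$\Psi_q^{-1}\nabla\cdot(\Psi_qZ)=T_1+T_2$, where
\begin{align*}
T_1&=2\sum_{r=p,q}\bigl[H_r(n,n)-2tH_r(n,e_r)+|n|^2H_r(k,e_r)\bigr],\\
T_2&=2t\,\nabla\cdot\xi-|n|^2\,\nabla\cdot G+g_q\cdot Z .
\end{align*}

\emph{The Hessian terms.} The bracket in $T_1$ equals
\[
H_r(n-te_r,n-te_r)+(|n|^2-t^2)\,H_r(k,e_r)+t^2H_r(k-e_r,e_r).
\]
Directly from the definitions,
\[
n-te_p=k-e_p=\frac\beta\Sigma(e_q-e_p),\qquad
n-te_q=e_q-k=\frac\alpha\Sigma(e_q-e_p).
\]
Both Hessians have operator norm at most $h$. Using \eqref{eq:split},
\begin{equation}\label{eq:T1}
\begin{aligned}
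T_1&\le2h\Bigl(\frac{\alpha^2+\beta^2}{\Sigma^2}\phi^2
+\frac{2\alpha\beta}{\Sigma^2}\phi^2+t^2\phi\Bigr)\\
&=2h\phi^2+2ht^2\phi\le|n|^2+(2h+h^2)\phi^2 .
\end{aligned}
\end{equation}

\emph{The remaining terms.} We have
$\alpha^2+\beta^2=\frac12\Sigma^2(|k|^2+|n|^2)$ and $g_q=\frac12\Sigma(k+n)$.
Together with \eqref{eq:riccati}, these give
\begin{gather*}
\nabla\cdot\xi=-M\mu-t\Sigma^2,\qquad
\nabla\cdot G=2-M-\tfrac12\Sigma^2(|k|^2+|n|^2),\\
g_q\cdot Z=\tfrac12\Sigma^2\bigl(2t^2-|n|^2|k|^2+t|n|^2\bigr).
\end{gather*}
Hence
\[
T_2=-2|n|^2+M(|n|^2-2t\mu)+\Sigma^2\bigl[\tfrac12|n|^2(|n|^2+t)-t^2\bigr].
\]
The last term is at most $\Sigma^2(|n|^2-t^2)=\alpha\beta\phi^2\le\phi^2$. Adding
\eqref{eq:T1} and using \eqref{eq:split} again, we obtain
\begin{equation}\label{eq:sum}
T_1+T_2+|n|^2+M\mu^2\le(1+h)^2\phi^2+M\bigl[\tfrac14\phi^2+(t-\mu)^2\bigr].
\end{equation}

\emph{Comparison with the drift.} Let $\zeta=\varrho(V_p,V_q)$ and
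$v=(|V_q|-|V_p|)/(|V_q|+|V_p|)$. Since $V_r=|V_r|e_r$, the computation behind
\eqref{eq:split} gives $\zeta^2=v^2+(1-v^2)\phi^2/4$. As $\phi\le2$, it follows
that $|v|\le\zeta$ and $\phi\le2\zeta$. By \eqref{eq:riccati}, the pair
$(\alpha,\beta)$ is proportional to $\bigl((1-\mu)(1-v),(1+\mu)(1+v)\bigr)$.
Thus $t=(\mu+v)/(1+\mu v)$, and
\[
|t-\mu|=\frac{|v|(1-\mu^2)}{1+\mu v}\le|v|(1+|\mu|)\le2\zeta .
\]
The right side of \eqref{eq:sum} is therefore at most $(c_\nu+5M)\zeta^2$.
\end{proof}

We now integrate. Define the \emph{relative drift error}
\[
\cR(p,q):=\int\varrho(V_p,V_q)^2\,(c_\nu+5m_p+5m_q)\,\Psi_q\,dx .
\]

\begin{theorem}[The drift controls the score]\label{thm:main}
For every $d\ge1$, $\nu>0$ and $p,q\in\cP$,
\begin{equation}\label{eq:main}
\int\Bigl[\varrho(g_p,g_q)^2+\frac{(m_p-m_q)^2}{m_p+m_q}\Bigr]\Psi_q\,dx
\le\cR(p,q).
\end{equation}
In particular, $\cI(p,q)\le4\cR(p,q)$. Moreover,
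$\int(m_p+m_q)\Psi_q\le\frac94$, so the weight in $\cR$ has mass at most
$c_\nu+\frac{45}4$.
\end{theorem}

\begin{proof}
Integrate \eqref{eq:pointwise} against $\Psi_q$ and use \eqref{eq:ibp}. The bound
on $\cI$ follows from $|g_p|+|g_q|\le2$. Finally, $\int m_q\Psi_q=1$, while
\eqref{eq:riccati} and \eqref{eq:ibp} give
\[
\int m_p\Psi_q=1+\int\bigl(g_p\cdot g_q-|g_p|^2\bigr)\Psi_q\le\frac54 .\qedhere
\]
\end{proof}

\begin{remark}[Meaning and sharpness]
The quantity $\cR$ is an expectation over a model sample plus independent noise
of law $\eta$, and its integrand involves only kernel averages. Some perturbation
is necessary: if $a_p(x_0)=x_0$ and $q=\delta_{x_0}$, then $V_{p,q}$ vanishes on
the support of $q$. If $V_{p,q}\equiv0$, then \eqref{eq:main} gives
$\Psi_p=\Psi_q$, and \eqref{eq:companion} gives $p=q$. This recovers the Mat\'ern
case of \cite[Theorem~3.7]{lee} without renormalization theory.

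For the Laplace kernel with $d\ge3$, take $p=\delta_0$ and $q=\delta_{\eps e}$
with $|e|=1$. As $\eps\to0$, dominated convergence gives
\[
\eps^{-2}\cR\to\tfrac14\int|x|^{-2}(16\eta+10\kappa),\qquad
\eps^{-2}\cI\to\int|(\nabla^2\log\eta)\,e|^2\,\eta .
\]
Both limits are of order $d^{-2}$. So $\cI\le4\cR$ is sharp up to an absolute
constant in every such dimension.
\end{remark}

\subsection{Global stability and finite samples}

As in score matching, a Poincar\'e inequality turns the score bound into a bound
on densities.

\begin{corollary}[Global stability]\label{cor:stability}
Let $p\in\cP$ satisfy $C_P(\Psi_p)<\infty$. Then, for every $q\in\cP$,
\begin{align*}
\|\Psi_p-\Psi_q\|_{L^1}^2&\le C_P(\Psi_p)\,\cI(p,q)\le4C_P(\Psi_p)\,\cR(p,q),\\
\|u_p-u_q\|_{L^1}&\le\Bigl(2\sqrt{C_P(\Psi_p)}+\tfrac52\Bigr)\sqrt{\cR(p,q)} .
\end{align*}
\end{corollary}

\begin{proof}
Let $W=\Psi_q-\Psi_p$ and $f=(\Psi_q/\Psi_p)^{1/2}$. Cauchy--Schwarz applied to
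$|W|=|f-1|(f+1)\Psi_p$ gives
\[
\|W\|_{L^1}^2\le4\Bigl[1-\Bigl(\int f\Psi_p\Bigr)^2\Bigr]
=4\Var_{\Psi_p}f\le C_P(\Psi_p)\,\cI .
\]
Next, $u_q-u_p=(m_q-m_p)\Psi_q+m_pW$ and $\nabla W=\Psi_q\xi+Wg_p$. By
\eqref{eq:riccati} and integration by parts,
\[
\int m_p|W|=\int(1-|g_p|^2)|W|+\int g_p\cdot\nabla|W|
\le\|W\|_{L^1}+\int|\xi|\Psi_q .
\]
Let $R_1$ and $R_2$ be the integrals of the two terms on the left of
\eqref{eq:main}. Then $\int|\xi|\Psi_q\le2\sqrt{R_1}$ and
$\int|m_q-m_p|\Psi_q\le\frac32\sqrt{R_2}$. Their sum is at most
$\frac52\sqrt{R_1+R_2}$.
\end{proof}

The second bound concerns the same quantity as \cite[Theorem~4.5]{lee}. It needs
no derivative of the field, and its constant does not depend on the model. Since
no regularity of $p$ is assumed, we may also take $p$ to be an empirical measure.
For $D\ge0$ put
\[
\chi_D:=\sup_{|y|\le D}\int\frac{\eta(x-y)^2}{\eta(x)}\,dx\le e^D .
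\]
One coordinate of $\eta$ has variance $N+2$, so (F4) gives $C_P(\eta)\le C(N+2)$
with $C$ absolute.

\begin{corollary}[Finite-sample certificate]\label{cor:sample}
Let the support of $p\in\cP$ have diameter at most $D$. Then
$C_P(\Psi_p)\le\chi_DC_P(\eta)$. If $\widehat p$ is the empirical measure of $n$
independent samples from $p$, then with probability at least $1-\delta$, every
$q\in\cP$ satisfies
\[
\|\Psi_q-\Psi_p\|_{L^1}\le2\sqrt{\chi_D\,C_P(\eta)\,\cR(\widehat p,q)}
+\frac{\sqrt{\chi_D}+\sqrt{2\log(1/\delta)}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
We use the mixture argument of \cite{chen}. Let $\bar f(y)$ and $\Var_yf$ be the
mean and variance of $f$ under $\eta(\cdot-y)$. For $|y-y'|\le D$,
Cauchy--Schwarz gives $(\bar f(y)-\bar f(y'))^2\le(\chi_D-1)\Var_yf$. The law of
total variance then gives $\Var_{\Psi_p}f\le\chi_D\int\Var_yf\,p(dy)$, which
proves the first claim. The same bound holds for $\widehat p$.

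Fix $y_0$ in the support of $p$. Cauchy--Schwarz with the weight
$\eta(\cdot-y_0)$ gives
$\E\|\Psi_{\widehat p}-\Psi_p\|_{L^1}^2\le\chi_D/n$. Changing one sample changes
this norm by at most $2/n$, so the bounded differences inequality bounds it by
the last term of the statement with probability at least $1-\delta$. Now apply
Corollary~\ref{cor:stability} to $(\widehat p,q)$.
\end{proof}

\section{Coercivity}

The relative error gives extra weight to points where the mean shift is small.
This section determines when that weight can be dropped. The answer depends on
the target only near the fixed points of $a_p$.

\subsection{Coercivity for subcritical targets}

\begin{definition}[Subcritical target]
Let $\eps\in(0,1]$. A measure $p\in\cM$ is \emph{$\eps$-subcritical} if
\[
2H_p(x)\le(1-\eps)\bigl(1+m_p(x)\bigr)I\qquad\text{whenever }|g_p(x)|\le\eps .
\]
It is \emph{subcritical} if this holds for some $\eps$.
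\end{definition}

Put $E:=m_pg_q-m_qg_p=-m_pm_qV_{p,q}/N$. Let $\sigma:=-g_p\cdot\xi/|\xi|$, with
$\sigma=0$ where $\xi=0$.

\begin{lemma}[One-sided Rellich relation]\label{lem:onesided}
For $p,q\in\cM$ and $X:=\X(g_p,\xi)$,
\begin{equation}\label{eq:onesided}
\frac{\nabla\cdot(\Psi_qX)}{\Psi_q}
\le2E\cdot\xi-(1+m_p)|\xi|^2+2H_p(\xi,\xi)+(|\sigma|-\sigma^2)|\xi|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla\cdot\xi=m_p-m_q-2g_p\cdot\xi-|\xi|^2$,
$(m_p-m_q)g_p=E-m_p\xi$, and
\[
g_q\cdot X=2(g_p\cdot\xi)^2-|g_p|^2|\xi|^2+(g_p\cdot\xi)|\xi|^2 .
\]
By Lemma~\ref{lem:rellich} and \eqref{eq:riccati}, the left side of
\eqref{eq:onesided} equals
\[
2E\cdot\xi-(1+m_p)|\xi|^2+2H_p(\xi,\xi)+(\sigma|\xi|-2\sigma^2)|\xi|^2 .
\]
If $\sigma\le0$, the last term is nonpositive. If $\sigma>0$, use
$|\xi|=g_q\cdot\xi/|\xi|+\sigma\le1+\sigma$.
\end{proof}

\begin{theorem}[Coercivity]\label{thm:coercive}
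If $p\in\cM$ is $\eps$-subcritical, then every finite $q\in\cM$ satisfies
\[
\cI(p,q)\le\frac{111}{\nu^2\eps^4}\,\cL(p,q).
\]
\end{theorem}

\begin{proof}
Drop the subscript $p$ from $g,m,H$. Put $\delta=\eps/6$ and
$\omega=\delta^2/(\delta^2+|g|^2)$, so that $\eps^2/37\le\omega\le1$. Where
$g\ne0$, let $e=g/|g|$ and $\xi^\perp=\xi-(e\cdot\xi)e$. Then
\[
X\cdot\nabla\log\omega
=-2(1-\omega)\bigl[2(e\cdot\xi)H(e,\xi)-|\xi|^2H(e,e)\bigr].
\]
Expanding $\xi=(e\cdot\xi)e+\xi^\perp$, we find
\[
2H(\xi,\xi)+X\cdot\nabla\log\omega
=2\omega H(\xi,\xi)
+2(1-\omega)\bigl[H(\xi^\perp,\xi^\perp)+|\xi^\perp|^2H(e,e)\bigr].
\]
The vector $E-m\xi$ is parallel to $g$, so $|\xi^\perp|\le|E|/m$. Since $H\le I$,
the last expression is at most $2\omega H(\xi,\xi)+4|E|^2/m^2$. This bound also
holds where $g=0$, because there $\omega=1$ and $\nabla\omega=0$.

We claim that
\[
2\omega H(\xi,\xi)+(|\sigma|-\sigma^2)|\xi|^2\le(1-\tfrac\eps2)(1+m)|\xi|^2 .
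\]
If $|g|\le\eps/2$, this follows from subcriticality and $|\sigma|\le\eps/2$.
Otherwise $\omega\le\frac1{10}$, and the left side is at most
$(\frac15+\frac14)|\xi|^2$.

Combine these bounds with \eqref{eq:onesided} and
$2E\cdot\xi\le\frac\eps2m|\xi|^2+2|E|^2/(\eps m)$ to obtain
\[
\frac{\nabla\cdot(\omega\Psi_qX)}{\omega\Psi_q}
\le-\frac\eps2|\xi|^2+\Bigl(\frac{2m}\eps+4\Bigr)\frac{m_q^2}{N^2}|V_{p,q}|^2 .
\]
The field $\omega X$ is bounded and Lipschitz, so \eqref{eq:ibp} applies. Also
$m_q\Psi_q=u_q$, and each of $1,m,m_q$ is at most $N/(2\nu)$. Hence
$\frac\eps2\cdot\frac{\eps^2}{37}\,\cI\le\frac3{2\eps\nu^2}\,\cL$.
\end{proof}

The hypothesis can be read from the mean-shift map. At a fixed point we have
$g_p=0$, so \eqref{eq:riccati} shows that $a_p$ is differentiable there, with
$\nabla a_p=I+NH_p/m_p$ and $\tr H_p=1-m_p$. Consequently,
\begin{equation}\label{eq:Theta}
\Theta_p:=2\lambda_{\max}(\nabla a_p)-\tr\nabla a_p
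=d+4\nu+2+\frac N{m_p}\bigl(2\lambda_{\max}(H_p)-1-m_p\bigr).
\end{equation}
For the Laplace kernel, put $\rho_p(x):=\E_x|Y-x|$ and
$S_p(x):=\E_x\frac{(Y-x)(Y-x)^{\mathsf T}}{|Y-x|}$, with the integrand zero at
$Y=x$. Differentiating $\eta=(1+|z|)\kappa/N$ gives
\begin{equation}\label{eq:laplace}
m_p=\frac{d+1}{1+\rho_p},\qquad V_p=(1+\rho_p)g_p,\qquad
H_p=\frac{S_p-I}{1+\rho_p}-g_pg_p^{\mathsf T}.
\end{equation}
In particular, $\nabla a_p=S_p$ at fixed points.

\begin{corollary}[Classes of coercive targets]\label{cor:classes}
Let $p,q\in\cP$ and put $\cL_*:=N^{-2}\int m_pm_q|V_{p,q}|^2u_q$, which is at
most $(2\nu)^{-2}\cL(p,q)$.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is compactly supported and $\Theta_p<d+4\nu+2$ at every fixed point
of $a_p$, then $p$ is subcritical.
\item If $p$ is log-concave, then $\cI(p,q)\le\frac43\cL_*$.
\item Let $\kappa$ be the Laplace kernel, and let the support of $p$ have
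diameter $D$. If $D<2(d+4)$, then $p$ is subcritical. If $D\le(d+5)/2$, then
$\cI(p,q)\le8\cL_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $Q\to1$ and $p$ has compact support, $|g_p(x)|\to1$ as $|x|\to\infty$.
So $\{|g_p|\le\frac12\}$ is compact. By \eqref{eq:Theta}, $2H_p<(1+m_p)I$ on
$\{g_p=0\}$, and continuity gives the claim.

(ii) By Lemma~\ref{lem:scores} and (F4), $H_p\le0$. Integrate
\eqref{eq:onesided} against $\Psi_q$, using $|\sigma|-\sigma^2\le\frac14$ and
$2E\cdot\xi\le m_p|\xi|^2+|E|^2/m_p$. This gives
$\frac34\cI\le\int\Psi_q|E|^2/m_p=\cL_*$.

(iii) For a unit vector $e$, the variable $e\cdot(Y-x)$ takes values in an
interval of length $D$. Hence
\[
S_p(e,e)\le\E_x|e\cdot(Y-x)|\le|e\cdot V_p|+D/2 .
\]
At a fixed point, $S_p\ge0$ gives $\Theta_p\le\lambda_{\max}(S_p)\le D/2$, so
(i) proves the first claim. If $D\le(d+5)/2$, take $e=\xi/|\xi|$. By
\eqref{eq:laplace},
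\[
2H_p(e,e)+|\sigma|-\sigma^2\le3(|\sigma|-\sigma^2)+\frac{D-2}{d+1}\,m_p
\le\frac34+\frac{m_p}2 .
\]
Now integrate \eqref{eq:onesided}, using
$2E\cdot\xi\le\frac12m_p|\xi|^2+2|E|^2/m_p$.
\end{proof}

\subsection{Sharpness of the threshold}

Suppose that $\Psi_q=R\Psi_p$. Put $J:=\Psi_p^2\nabla R$ and $b:=V_p/N$. Then
$u_q=Ru_p-\Psi_p^{-1}\nabla\cdot J$ and $bu_p=\nabla\Psi_p$, which give the
Wronskian relation of \cite[Lemma~4.4]{lee} in the form
\begin{equation}\label{eq:wronskian}
-\Psi_pu_qV_{p,q}/N=J+b\,\nabla\cdot J .
\end{equation}
In one variable, the right side vanishes for a current that behaves like
$(t-t_0)^{-1/b'(t_0)}$ near a repelling zero $t_0$ of $b$. This current is square
integrable precisely when $b'(t_0)>2$. It is too singular to come from a measure,
so we mollify it and estimate the error with the commutator of Friedrichs and
DiPerna--Lions \cite{diperna}. Let $\varphi_\delta$ be a standard even mollifier
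supported in the ball of radius $\delta$.

\begin{lemma}[Almost null currents]\label{lem:null}
Let $b\in C^1(\R)$ with $|b'|\le\Lambda$. Suppose that $b(t_0)=b(t_1)=0$, that
$b>0$ on $(t_0,t_1)$, and that $b(t)\ge(t-t_0)/\gamma$ on $[t_0,t_0+l]$, where
$0<l<t_1-t_0$ and $0<\gamma<\frac12$. Then there is an integrable $K\ge0$,
supported in $[t_0,t_1]$ and with $\int K\ge l$, such that
$K_\delta:=K*\varphi_\delta$ satisfies
\[
\|K_\delta^{(i)}\|_{L^\infty}\le C_i\,\delta^{-i-\gamma}\quad(i\ge0),\qquad
\|K_\delta+bK_\delta'\|_{L^2}^2\le C\,\delta^{1-2\gamma}
\]
for $0<\delta\le l/2$. The constants depend only on $i,\gamma,l,\Lambda$.
\end{lemma}

\begin{proof}
Set $K(t)=\exp\bigl(-\int_{t_0+l}^t ds/b(s)\bigr)$ on $(t_0,t_1)$ and $K=0$
elsewhere. Then $K$ is nonincreasing on $(t_0,\infty)$, and
$1\le K\le(l/(t-t_0))^\gamma$ on $(t_0,t_0+l]$. Its integral over any interval of
length $2\delta$ is at most $C\delta^{1-\gamma}$, which gives the first bound.
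For $0<s\le l$, monotonicity gives
\[
\|K(\cdot+s)-K\|_{L^2}^2
\le\int_{t_0}^{t_0+s}K^2+\int_{t_0}^\infty\bigl(K(t)^2-K(t+s)^2\bigr)dt
\le Cs^{1-2\gamma}.
\]
The product $bK$ tends to zero at $t_0$ and $t_1$, so $(bK)'=(b'-1)K$ in
distributions on $\R$. Convolving this equation with $\varphi_\delta$ yields
\[
(K_\delta+bK_\delta')(t)=\int\Gamma(t,s)K(s)\,ds,\qquad
\Gamma(t,s):=-\partial_s\bigl[(b(t)-b(s))\varphi_\delta(t-s)\bigr].
\]
Here $\int\Gamma(t,s)\,ds=0$ and
$|\Gamma(t,s)|\le C\Lambda\delta^{-1}\mathbf 1_{\{|t-s|\le\delta\}}$. Replace
$K(s)$ by $K(s)-K(t)$ and apply Minkowski's inequality.
\end{proof}

\begin{theorem}[Failure above the threshold]\label{thm:flat}
Let $p\in\cP$ have a smooth density that is positive on an open ball $B$ and zero
outside it. Assume either that $d\ge2$ and $p$ is radial, or that $d=1$ and
$\nu=\frac12$. Suppose that $\Theta_p>d+4\nu+2$ at some fixed point of $a_p$.
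Then there are $c,C,\theta>0$ and, for all small $\eps>0$, measures
$q_\eps\in\cP$ such that
\begin{gather*}
\|\Psi_{q_\eps}-\Psi_p\|_{L^1}\ge c\eps,\qquad \cI(p,q_\eps)\ge c\eps^2,\\
\cL(p,q_\eps)+\int|V_{p,q_\eps}|^2\,dq_\eps\le C\eps^{2+\theta}.
\end{gather*}
\end{theorem}

\begin{proof}
Let $t=|x|$ if $d\ge2$ and $t=x$ if $d=1$. In terms of $b=V_p/N$, the hypothesis
reads $2\lambda_{\max}(\nabla b)-\tr\nabla b>2$. At every fixed point,
$\tr\nabla b=1/m_p-1>-1$. For $d\ge2$ these two inequalities exclude the origin,
where $\nabla b$ is a multiple of $I$. Write $b(t)$ for the component of $b$ in
the direction of increasing $t$. At the given fixed point $t_0$, the eigenvalues
of $\nabla b$ are $b'(t_0)$ and $d-1$ zeros, and the two inequalities force
$b'(t_0)>2$. The mean shift points inward on $\partial B$, so the next zero $t_1$
of $b$ lies inside $B$. After extending $b$ from a neighborhood of $[t_0,t_1]$,
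we may apply Lemma~\ref{lem:null} with some $\gamma\in(1/b'(t_0),\frac12)$.

Put $k=\lceil N/2+1\rceil$, $\delta=\eps^{1/(2k)}$, and
\[
F_\delta(t):=\int_t^\infty\frac{K_\delta(s)}{s^{d-1}\Psi_p(s)^2}\,ds,\qquad
\widetilde q:=p+(-1)^k\eps\,(I-\Delta)^{N/2+1}(F_\delta\Psi_p).
\]
By Lemma~\ref{lem:null},
$\eps\|F_\delta\|_{C^{2k}}\le C\eps\delta^{1-2k-\gamma}=C\delta^{1-\gamma}\to0$.

We check that $\widetilde q\ge0$. If $d=1$, the operator is $(I-\partial^2)^2$.
Then $\widetilde q-(1+\eps F_\delta)p$ is $O(\delta^{1-\gamma})$ and is supported
in a fixed compact subset of $B$, on which $p$ is bounded below.

If $d\ge2$, the function $f:=F_\delta\Psi_p\ge0$ is smooth and supported in a
fixed compact subset of $B$. Write the operator as
$(I-\Delta)^{-\beta}(I-\Delta)^k$ with $0\le\beta<1$. For $\beta>0$,
\[
(I-\Delta)^{-\beta}
=\frac1{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-s}e^{s\Delta}\,ds
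\]
is convolution with a probability density. So $\widetilde q-p$ is integrable and
uniformly $O(\delta^{1-\gamma})$, and $\widetilde q\ge0$ on the support of $f$.
Outside this support, $\widetilde q=p$ if $\beta=0$. If $\beta>0$, then
$e^{s\Delta}f(x)$ vanishes to infinite order at $s=0$ for such $x$, and $k$
integrations by parts give
\[
(I-\Delta)^{k-\beta}f(x)=\frac1{\Gamma(\beta)}
\int_0^\infty\bigl(\partial_s^ks^{\beta-1}\bigr)e^{-s}e^{s\Delta}f(x)\,ds .
\]
This has the sign $(-1)^k$, so $\widetilde q\ge p$ there.

Let $q_\eps$ be $\widetilde q$ divided by its mass, which is $1+O(\eps)$. By
\eqref{eq:companion}, $\Psi_{\widetilde q}=(1+(-1)^k\eps F_\delta)\Psi_p$, and
\eqref{eq:wronskian} becomes
\[
|V_{p,q_\eps}|
=\frac{N\eps\,|K_\delta+bK_\delta'|}{t^{d-1}\Psi_p\,u_{\widetilde q}} .
\]
On the support of $K_\delta$ the denominator is bounded below, since
$u_{\widetilde q}\to u_p$ uniformly. The densities $q_\eps$ and $u_{q_\eps}$ are
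uniformly bounded. Both squared fields are therefore
$O(\eps^2\delta^{1-2\gamma})$, and we take $\theta=(1-2\gamma)/(2k)$.

Finally, $K_\delta\to K$ in $L^1$, so $F_\delta$ converges uniformly to a
nonconstant function $F$. Hence
\[
\eps^{-1}\|\Psi_{q_\eps}-\Psi_p\|_{L^1}
\longrightarrow\int\Bigl|F-\int F\Psi_p\Bigr|\,\Psi_p>0 .
\]
The lower bound on $\cI$ follows from Corollaries~\ref{cor:stability}
and~\ref{cor:sample}.
\end{proof}

Since $\|\nabla\eta\|_{L^1}\le1$, the same models are at $1$-Wasserstein distance
at least $c\eps$ from $p$. Thus the training loss $\int|V_{p,q}|^2dq$ also fails
to grow quadratically in the Wasserstein error along these models.

\begin{corollary}[Critical diameter for the Laplace kernel]\label{cor:diameter}
Let $\nu=\frac12$. Let $D_*(d)$ be the infimum of the support diameters of those
$p\in\cP$ for which no bound $\cI(p,\cdot)\le C\cL(p,\cdot)$ holds on $\cP$. Then
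\[
D_*(1)=10,\qquad 2(d+4)\le D_*(d)\le24(d+2).
\]
\end{corollary}

\begin{proof}
The lower bound follows from Corollary~\ref{cor:classes}(iii) and
Theorem~\ref{thm:coercive}. For $d=1$ and $L>5$, the measure
$\frac12(\delta_{-L}+\delta_L)$ has the fixed point $0$, where $\Theta_p=S_p=L$.
Approximate it weakly by even smooth densities that are positive exactly on a
slightly larger interval, and apply Theorem~\ref{thm:flat}.

For $d\ge2$, let $L=12(d+2)$ and $x_0=Le/2$ with $|e|=1$. Let $p$ be a mixture of
$\delta_0$ and the uniform law on the sphere of radius $L$. Under $\E_{x_0}$,
conditioned on the sphere, $Y$ has density proportional to $e^{U(w)}$, where
$w=e\cdot Y/L$ and $U(w)=-L\sqrt{5/4-w}$. Note that $U'\ge L/3$. Integration by
parts on the sphere gives $(d-1)\E w=\E[(1-w^2)U'(w)]$, so
$\E w^2\ge1-3(d-1)/L$. Comparing $w$ with $-w$ gives
\[
\E|w|-\E w\le2\sup_{w>0}we^{-2Lw/3}\le3/L .
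\]
Hence $\E w\ge1-3d/L\ge\frac34$, and the conditional mean of $e\cdot(Y-x_0)$ is
at least $L/4$.

Choose the mixture weight so that $x_0$ is a fixed point. The origin contributes
$e\cdot(Y-x_0)=-L/2$, so it has probability at least $\frac13$ under $\E_{x_0}$.
Thus $S_p(e,e)\ge L/6=2d+4$. The tangential eigenvalues of $\nabla a_p(x_0)$
equal $1$, so $\Theta_p(x_0)\ge d+5$. Now approximate the two components weakly
by smooth radial densities that are positive exactly on a slightly larger ball,
and adjust the weight to keep $x_0$ fixed. The integrals defining $V_p(x_0)$ and
$S_p(x_0)$ are weakly continuous, so Theorem~\ref{thm:flat} applies.
\end{proof}

\section{Admissibility}

Suppose that we observe a point with density $\kappa(\cdot-y)$ and estimate
$y\in\R^d$. An estimator $A$ has risk
$\risk(y,A):=\int|A(x)-y|^2\kappa(x-y)\,dx$. It is \emph{admissible} if no
estimator has risk at most as large everywhere and smaller somewhere. For a prior
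$p\in\cM$, possibly of infinite mass, the generalized Bayes estimator is the
mean-shift map $a_p$. Call $p$ \emph{recurrent} if
\begin{equation}\label{eq:recurrent}
\inf\Bigl\{\int|\nabla f|^2u_p\;:\;f\in C_c^\infty(\R^d),\
\int_{|x|<1}f^2u_p=1\Bigr\}=0,
\end{equation}
and \emph{transient} otherwise. This is the variational form of recurrence for
the diffusion with generator $\Delta+\nabla\log u_p\cdot\nabla$. For Gaussian
noise and bounded $V_p$, Brown \cite{brown71} proved that $a_p$ is admissible if
and only if this diffusion is recurrent.

\begin{theorem}[Brown's criterion for Mat\'ern noise]\label{thm:brown}
Let $p\in\cM$ be subcritical with $\sup|g_p|<1$. Then $a_p$ is admissible if and
only if $p$ is recurrent.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:brown}.
\end{proof}

For Laplace noise, \eqref{eq:laplace} gives $|g_p|\le\rho_p/(1+\rho_p)$. The
condition $\sup|g_p|<1$ therefore holds whenever the posterior mean distance
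$\rho_p$ is bounded. Subcriticality has no counterpart in the Gaussian theorem,
but it cannot be omitted.

\begin{theorem}[Sharp Lipschitz threshold]\label{thm:five}
Let $d=1$ and $\kappa(z)=\frac12e^{-|z|}$.
\begin{enumerate}[label=(\roman*)]
\item If $p\in\cM$, $V_p$ is bounded, and $a_p$ has Lipschitz constant less than
$5$, then $a_p$ is admissible if and only if $p$ is recurrent.
\item Let $\lambda>5$ and $1<\alpha<1+\frac{\lambda-5}{3\lambda-1}$. There is a
smooth prior density $p(y)\asymp(1+|y|)^\alpha$ such that $V_p$ is bounded, $a_p$
is $\lambda$-Lipschitz, $p$ is transient, and $a_p$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\section{Conclusion}

The Mat\'ern drifting field is not a difference of scores, but its relative size
controls that difference for all pairs of measures, with constants independent of
the dimension. The polynomial deconvolution of these kernels therefore comes at
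no cost in derivatives of the field. For the absolute error, the Gaussian and
Mat\'ern theories do differ. A sufficiently repelling fixed point of the
mean-shift map can carry a square-integrable null current. Mass can then be moved
between modes at a cost smaller than quadratic, and the same mechanism breaks
Brown's criterion.

Our bounds use perturbed model samples and do not assert that training makes the
field small. We have also left open the case of equality in the threshold, the
exact value of $D_*(d)$ for $d\ge2$, and whether a generic target in dimension
$d\ge2$ remains coercive above the threshold.

\appendix
\section{Complete proofs for admissibility}

\subsection{Proof of Brown's criterion for Mat\'ern noise}\label{app:brown}

The following lemma contains the two classical arguments of Blyth \cite{blyth}
and Stein \cite{stein} in the form that we need.

\begin{lemma}[Regret and admissibility]\label{lem:blyth}
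Let $p\in\cM$ have bounded $V_p$.
\begin{enumerate}[label=(\roman*)]
\item If finite measures $q_n$ dominate a fixed nonzero measure $q_0$ and
$\cL(p,q_n)\to0$, then $a_p$ is admissible.
\item If there is a function $w>0$ such that $\cL(p,q)\ge\int w\,dq$ for all
finitely supported $q\in\cM$, then $a_p$ is inadmissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The risk of $a_p$ is bounded. For finite $q$, the map $a_q$ is a conditional
expectation, so
\begin{equation}\label{eq:regret}
\cL(p,q)=\int\risk(y,a_p)\,q(dy)-\min_A\int\risk(y,A)\,q(dy).
\end{equation}

(i) Suppose $\risk(\cdot,A)\le\risk(\cdot,a_p)$. Use $(A+a_p)/2$ as a competitor
in \eqref{eq:regret}. The parallelogram law gives
$\frac14\int|A-a_p|^2u_{q_0}\le\cL(p,q_n)\to0$. So $A=a_p$ almost everywhere.

(ii) By (F2), the ratio $\kappa(\cdot-y)/\kappa$ is bounded above and below for
each $y$. The sets
\[
\mathcal C_y:=\{A:\risk(y,A)\le\risk(y,a_p)-w(y)/2\}
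\]
are therefore closed, bounded and convex in $L^2(\kappa;\R^d)$, hence weakly
compact. Suppose that $\mathcal C_{y_1},\dots,\mathcal C_{y_j}$ had empty
intersection. Separate the convex set of vectors dominating some
$(\risk(y_i,A))_i$ from the open orthant below
$(\risk(y_i,a_p)-w(y_i)/2)_i$. The normal vector is a nonzero measure $q\ge0$ on
these points, and \eqref{eq:regret} gives $\cL(p,q)\le\frac12\int w\,dq$, a
contradiction. So all the $\mathcal C_y$ have a common element, and it dominates
$a_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brown}]
Let $\vartheta=\sup|g_p|<1$. For $j\ge0$, the function $f_j=(1+|z|)^j\eta$ has a
Lipschitz logarithm, so $f_j\le C\,f_j*\eta$. Therefore
\[
f_j*p\le C\,f_j*\Psi_p\le C\,\Psi_p\int f_j(z)e^{\vartheta|z|}\,dz\le C_j\Psi_p .
\]
By Cauchy--Schwarz and (F2),
$\Psi_p^2\le u_p\cdot\bigl((\eta^2/\kappa)*p\bigr)\le Cu_p\Psi_p$. Hence
$u_p\asymp\Psi_p$, and $\E_x|Y-x|^2$ and $V_p$ are bounded.

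Suppose that $p$ is transient. Then
$\int_{|x|<1}f^2\Psi_p\le C\int|\nabla f|^2\Psi_p$ for $f\in C_c^\infty$. By
cutoff and mollification, this extends to $f=(\Psi_q/\Psi_p)^{1/2}$ for finite
$q$, since $f\in L^2(\Psi_p)$ and $|\nabla f|\le f$. Theorem~\ref{thm:coercive}
now gives
\[
\int\Bigl(\int_{|x|<1}\eta(x-y)\,dx\Bigr)q(dy)\le C\,\cI(p,q)\le C'\cL(p,q).
\]
By Lemma~\ref{lem:blyth}(ii), $a_p$ is inadmissible.

Suppose that $p$ is recurrent, and let $(f_n)$ be a minimizing sequence in
\eqref{eq:recurrent}. By the Poincar\'e inequality on balls, after changes of
sign $f_n$ converges in $L^2_{\rm loc}$ to a positive constant. The functions
$v_n=f_n*\varphi_1$ converge to it locally uniformly. So for large $n$ the finite
measures $q_n=v_n^2p$ dominate a fixed nonzero measure. We have
$u_{q_n}=u_p\E_xv_n(Y)^2$ and
$V_{p,q_n}=-\Cov_x(Y,v_n(Y)^2)/\E_xv_n(Y)^2$. As in \cite{eaton}, write the
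covariance using an independent copy $Y'$ and apply Cauchy--Schwarz:
\begin{align*}
u_{q_n}|V_{p,q_n}|^2
&\le u_p\,\E_x\bigl[|Y-Y'|^2(v_n(Y)-v_n(Y'))^2\bigr]\\
&\le Cu_p\,\E_x\bigl[(1+|Y-x|^2)(v_n(Y)-v_n(x))^2\bigr].
\end{align*}
Integrating in $x=y+z$ gives
\[
\cL(p,q_n)\le C\int\kappa(z)(1+|z|^4)
\int_0^1\!\!\int|\nabla v_n(y+sz)|^2\,p(dy)\,ds\,dz .
\]
Since $|\nabla v_n|^2\le|\nabla f_n|^2*\varphi_1$ and $\varphi_1*p\le C\Psi_p$,
the innermost integral is at most
$Ce^{\vartheta|z|}\int|\nabla f_n|^2\Psi_p$. Thus $\cL(p,q_n)\to0$, and
Lemma~\ref{lem:blyth}(i) applies.
\end{proof}

\subsection{Proof of the Lipschitz threshold}\label{app:five}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Differentiating \eqref{eq:field} gives, for almost every $x$,
\begin{equation}\label{eq:slope}
a_p'(x)=\rho_p(x)-V_p(x)\,\E_x\sgn(Y-x).
\end{equation}

(i) Let $\lambda<5$ be the Lipschitz constant. By \eqref{eq:slope} and
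continuity, $\rho_p\le\lambda+|V_p|$ everywhere. So $\rho_p$ is bounded and
$\sup|g_p|<1$. Where $|g_p|\le\eps$, \eqref{eq:laplace} gives
\[
\rho_p\le\frac{\lambda+\eps}{1-\eps},\qquad
\frac{2H_p}{1+m_p}\le\frac{2(\rho_p-1)}{\rho_p+3}.
\]
The last function increases in $\rho_p$ and equals $1$ at $\rho_p=5$. Hence $p$
is $\eps$-subcritical for small $\eps$, and Theorem~\ref{thm:brown} applies.

(ii) \emph{The prior.} Choose $\lambda_0\in(5,\lambda)$ and
$\gamma\in(\frac2{\lambda_0-1},\frac12)$ such that $\alpha<1+\theta$, where
$\theta:=\frac{1-2\gamma}{3+\gamma}$. This is possible because
$\theta=\frac{\lambda-5}{3\lambda-1}$ at $\gamma=\frac2{\lambda-1}$. Let
$L\coth L=\lambda_0$ and $P=\sum_{j\in\mathbb Z}\delta_{(2j+1)L}$. Summing
geometric series shows that $V_P$ is the $2L$-periodic $C^1$ function equal to
$\lambda_0\tanh x-x$ on $[-L,L]$. It vanishes at the atoms and is negative on
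$(L,2L)$. For $s>0$ put
\[
p(y):=(1+s^2y^2)^{\alpha/2}\,\bigl((P*\varphi_s)(y)+s\bigr).
\]
The logarithm of the first factor is $s$-Lipschitz. As $s\to0$, therefore,
$V_p\to V_P$ and $\rho_p\to\rho_P$ uniformly on $\R$. The bounded function
$\E_x\sgn(Y-x)$ converges uniformly at any fixed positive distance from the
atoms, and near the atoms its coefficient in \eqref{eq:slope} is small. So
$V_p'\to V_P'$ uniformly as well.

Fix a small $s$ and put $b=V_p/2$. Then $V_p$ is bounded, $a_p$ is
$\lambda$-Lipschitz, and $p\asymp u_p\asymp\Psi_p\asymp(1+|x|)^\alpha$. Since
$\int dx/u_p<\infty$ and
$\sup f^2\le\int u_p^{-1}\int|f'|^2u_p$ for $f\in C_c^\infty$, the prior is
transient.

We have $V_P'(0)/2>1/\gamma$ and $V_P(3L/2)<0$. So, if $s$ is small enough, there
is $l\le L/8$ such that for every $j$ the hypotheses of Lemma~\ref{lem:null} hold
with $|t_0-2jL|\le l$ and $t_1<2jL+3L/2$. Call the resulting mollified currents
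$K_{j,\delta}$. They are supported inside $I_j:=[2jL-L/4,\,2jL+7L/4]$, and the
constants in the lemma do not depend on $j$.

\emph{The approximating priors.} Let $\delta_j=(T/j)^{1/(3+\gamma)}$, where $T$
is a large constant chosen below, and take $n$ so large that
$\delta_n\le\min\{1,l/2\}$. Let $R_n$ be the smooth even function that equals $1$
on $[0,2nL-L/4]$ and satisfies
\[
\Psi_p^2R_n'=-c_jK_{j,\delta_j}\quad\text{on }I_j,\qquad j\ge n .
\]
Here $c_j>0$ is chosen so that $R_n$ decreases on $I_j$ from $(n/j)^3$ to
$(n/(j+1))^3$. Since $\int K_{j,\delta_j}\ge l$, we have
$c_j\le Cj^{2\alpha-1}(n/j)^3$. The first three derivatives of $\Psi_p$ are
$O(\Psi_p)$, because $\Psi_p''=\Psi_p-u_p$ and $|u_p'|\le u_p\le2\Psi_p$. Hence,
on $I_j$,
\[
|R_n^{(i)}|\le Cj^{-1}\delta_j^{-3-\gamma}R_n=CR_n/T,\qquad1\le i\le4,
\]
with $C$ independent of $T$, $j$ and $n$.

Put $q_n:=(I-\partial^2)^2(R_n\Psi_p)$, so that $\Psi_{q_n}=R_n\Psi_p$. For $T$
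large, the Leibniz rule gives
\[
\tfrac12R_np\le q_n\le\tfrac32R_np,\qquad u_{q_n}\ge\tfrac12R_nu_p .
\]
Thus $q_n$ is positive, equals $p$ on $[-1,1]$, and has finite mass because
$\alpha<2$. By \eqref{eq:wronskian} and Lemma~\ref{lem:null},
\[
\int_{I_j}|V_{p,q_n}|^2u_{q_n}
=4c_j^2\int_{I_j}\frac{|K_{j,\delta_j}+bK_{j,\delta_j}'|^2}{\Psi_p^2\,u_{q_n}}
\le Cj^{\alpha-2}\delta_j^{1-2\gamma}=CT^\theta j^{\alpha-2-\theta}.
\]
The field vanishes outside these intervals and their reflections. Since
$\alpha<1+\theta$,
\[
\cL(p,q_n)\le2CT^\theta\sum_{j\ge n}j^{\alpha-2-\theta}\longrightarrow0 .
\]
By Lemma~\ref{lem:blyth}(i), $a_p$ is admissible.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{andersson} S.~Andersson and R.~Mol\'en. Finite-probe total-variation
certificates for finite-basis drifting models. arXiv:2608.01547, 2026.

\bibitem{bala} K.~Balasubramanian. Finite-particle convergence rates for
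conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

\bibitem{blyth} C.~R. Blyth. On minimax statistical decision procedures and
their admissibility. \emph{Ann. Math. Statist.} 22 (1951), 22--42.

\bibitem{bobkov} S.~G. Bobkov. Spectral gap and concentration for some
spherically symmetric probability measures. In \emph{Geometric Aspects of
Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 37--43.

\bibitem{brown71} L.~D. Brown. Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. \emph{Ann. Math. Statist.} 42 (1971),
855--903.

\bibitem{brown79} L.~D. Brown. A heuristic method for determining admissibility
of estimators---with applications. \emph{Ann. Statist.} 7 (1979), 960--994.

\bibitem{cao} J.~Cao, Z.~Wei, and Y.~Liu. Gradient flow drifting: generative
modeling via Wasserstein gradient flows of KDE-approximated divergences.
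arXiv:2603.10592, 2026.

\bibitem{chen} H.-B. Chen, S.~Chewi, and J.~Niles-Weed. Dimension-free
log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281
(2021), 109236.

\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, and K.~He. Generative modeling via
drifting. arXiv:2602.04770, 2026.

\bibitem{diperna} R.~J. DiPerna and P.-L. Lions. Ordinary differential
equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98 (1989),
511--547.

\bibitem{eaton} M.~L. Eaton. A statistical diptych: admissible
inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20
(1992), 1147--1179.

\bibitem{franz} L.~T. Franz, S.~Hoffmann, T.~Weiland, B.~Sch\"olkopf, and
G.~Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.

\bibitem{lai} C.-H. Lai, B.~Nguyen, N.~Murata, Y.~Takida, T.~Uesaka,
Y.~Mitsufuji, S.~Ermon, and M.~Tao. A unified view of score-based and drifting
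models. arXiv:2603.07514, 2026.

\bibitem{lee} H.~G. Lee and H.~Chun. Identifiability and stability of generative
drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.

\bibitem{maruyama} Y.~Maruyama and A.~Takemura. Admissibility and minimaxity of
generalized Bayes estimators for spherically symmetric family.
\emph{J. Multivariate Anal.} 99 (2008), 50--73.

\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}.
\url{https://dlmf.nist.gov}.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{rellich} F.~Rellich. Darstellung der Eigenwerte von
$\Delta u+\lambda u=0$ durch ein Randintegral. \emph{Math. Z.} 46 (1940),
635--636.

\bibitem{stein} C.~Stein. A necessary and sufficient condition for
admissibility. \emph{Ann. Math. Statist.} 26 (1955), 518--522.

\bibitem{stephanovitch} A.~St\'ephanovitch and E.~Aamari. Convergence rates for
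generative drifting flows: fixed-scale obstructions and multihead acceleration.
arXiv:2609.15193, 2026.

\bibitem{takanashi} K.~Takanashi and K.~McAlinn. An entropy-energy identity for
predictive Kullback--Leibler regret in infinitely divisible location models.
arXiv:2605.27253, 2026.

\bibitem{weber} R.~M. Weber. The score-difference flow for implicit generative
modeling. \emph{Trans. Mach. Learn. Res.}, 2023.

\end{thebibliography}

\end{document}
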